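# An Optimally Policy Efficient Approach to Reinforcement Learning with Changing Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based methods can solve a constrained reinforcement learning (CRL) problem with $m$ measurements by mixing $m+1$ stored policies. However, these policies may be of no use once the constraints move. We determine how many policies must be stored so that changed constraints can be met by reweighting alone. To absorb a fraction $\rho\le 1/\sqrt{2m}$ of every two-sided change that the environment permits, $\Theta(m+\rho m^2)$ policies are necessary and sufficient. In particular, a fraction of order $1/\sqrt m$ costs $\Theta(m^{3/2})$ policies, and polynomially many policies cannot guarantee more than $O(\sqrt{\log m/m})$.

Our approach reduces the problem to a new theorem on linear inequalities: every system $Ax\le 0$ in $d$ variables has a subsystem of $O(d/\epsilon)$ inequalities all of whose solutions satisfy $\|(Ax)_+\|_1\le\epsilon\|Ax\|_1$. This bound is optimal. It has neither the logarithm of $\epsilon$-nets nor the $1/\epsilon^2$ of sparsifiers. It also yields a simultaneous Carathéodory theorem for families of targets and a sharp Helly theorem for widths. For a prescribed set of changes, a polynomial-time selection rule attains our memory bound throughout training, up to logarithmic factors.

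## 1. Introduction

**Table 1.** Comparison with earlier bounds for $m$ measurements. The retained fraction is the part of an achievable change of target that can be met without retraining.

| Work | Changes of target | Retained fraction | Stored policies |
|---|---|---|---|
| Cai et al. (2021) | none | $0$ | $m+1$ |
| Ivanov & Naszódi (2024) | Euclidean ball | $1/(6m^2)$ | $2m$ |
| Brazitikos (2017), by polarity | all symmetric sets | $\Omega(m^{-3/2})$ | $O(m)$ |
| Gluskin & Litvak (2012), Barvinok (2014), with Carathéodory's theorem | all symmetric sets | $\Omega(m^{-1/2})$ | $O(m^2)$ |
| This paper (sampling) | a given symmetric set | any $\rho\le 1/(2\sqrt m)$ | $\tilde O(m+\rho m^2)$ |
| This paper (barrier) | all symmetric sets | any $\rho\le 1/\sqrt{2m}$ | $\Theta(m+\rho m^2)$ |

In applications of reinforcement learning (RL), the constraints are often revised after training. A budget is reset, a risk limit is tightened, or a quota is adjusted. Since training is expensive, one would like to meet the new constraints with policies that are already stored (Chemingui et al., 2025).

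Reduction approaches to CRL are well suited to this. They call an unconstrained RL solver several times and output a random mixture of its answers (Miryoosefi et al., 2019), and the weights of a mixture are free to change. Their cost is memory, because each answer may be a large neural network. Cai et al. (2021) introduced *policy efficiency* to measure this cost. They showed that $m+1$ stored policies suffice for one constraint set and are necessary in the worst case. However, $m+1$ policies may leave no room for adjustment. Tolerating even an arbitrarily small change in every direction can take $2m$ policies.

Geometrically, we must choose few points of a set whose convex hull stays large around a given target. For Euclidean balls this is the quantitative Steinitz problem of Bárány et al. (1982), and its polar form is their Helly problem for the diameter. Ivanov & Naszódi (2024) retain a fraction $1/(6m^2)$ of a ball with $2m$ points, and Dillon & Soberón (2021) obtain the optimal Euclidean diameter ratio with $O(m^2)$ sets. Measurements in CRL have unrelated units, so we want a guarantee for all norms at once. Here the published bounds give a fraction $m^{-3/2}$ with $O(m)$ policies, or $m^{-1/2}$ with $O(m^2)$ policies (Table 1). We show that both are off by a factor $\sqrt m$, and we determine the whole trade-off between them.

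To do so, we reduce policy selection to selecting a subsystem of linear inequalities, which we call a *hinge net*. Every solution of the subsystem must have small total violation in the full system. Existing tools lose too much on this problem. An $\epsilon$-net (Haussler & Welzl, 1987) controls how many inequalities are violated but not by how much, and it needs a logarithmic factor (Pach & Tardos, 2013). An $\ell_1$ sparsifier has size $\Theta(d/\epsilon^2)$ (Reis & Rothvoss, 2026), which is again $m^2$ at the accuracy we need. Importance sampling comes within logarithmic factors, as it does for related coreset problems (Munteanu & Omlor, 2024), and we use it for our efficient algorithm.

Our main technical result is that hinge nets of size $O(d/\epsilon)$ always exist. From Reis & Rothvoss (2026) we take the idea of certifying a containment by the size of a Minkowski difference. Their certificate is the volume, which locates the difference only when the bodies are symmetric. Our bodies are one-sided, so their position matters. We replace the volume by the entropic barrier of Bubeck & Eldan (2015), evaluated at the origin, and prove a new inequality for its response to adding a ray. The selection is then analyzed by moving a barrier, in the spirit of Batson et al. (2012).

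## 2. Background

Consider a Markov decision process with discount $\gamma\in(0,1)$ and measurement function $\mathbf c(s,a)\in\mathbb R^m$. Let $\Pi$ be the set of candidate policies, for example the deterministic ones. The *long-term measurement* of $\pi\in\Pi$ is
$$J(\pi):=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,\mathbf c(s_t,a_t).$$
We assume that $J(\Pi)$ is compact. Every compact set arises in this way from a task with a single decision.

A *mixed policy* $\mu$ is a finitely supported distribution on $\Pi$, sampled once per episode. Its measurement is $J(\mu):=\mathbb E_{\pi\sim\mu}J(\pi)$, so the achievable measurements form $K:=\operatorname{conv}J(\Pi)$. The CRL problem for a convex set $\Omega$ asks for $\mu$ with $J(\mu)\in\Omega$.

A *library* is a finite set $\mathcal L\subseteq\Pi$. It *reaches* a set $T$ if $T\subseteq\operatorname{conv}J(\mathcal L)$. It then solves, by reweighting, every CRL problem whose constraint set meets $T$. For a nominal target $z\in K$, the changes that are achievable in both directions form the set
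$$M(z):=\{u: z+u\in K,\ z-u\in K\}.$$
This set contains every symmetric set $B$ with $z+B\subseteq K$, and so covers margins in all norms. A library *retains the fraction* $\rho$ at $z$ if it reaches $z+\rho M(z)$. Let $N(m,\rho)$ be the least library size that achieves this for every task and every $z$.

The following example shows why memory must grow faster than $m$.

**Example 1.** Let $m=k+l$. The agent first picks one of the $l+1$ vertices of a simplex in $\mathbb R^l$ with barycenter $0$. It then picks one of $\pm e_1,\dots,\pm e_k\in\mathbb R^k$. A deterministic policy is a pair of choices, and its measurement is the pair of chosen vectors. For $z=0$ we have $(0,\pm e_i)\in M(z)$.

To reach $(0,\rho e_i)$, the first choice must be uniform, so no policy can have weight above $1/(l+1)$. At least $\rho(l+1)$ stored policies must therefore choose $e_i$, and likewise $-e_i$. Hence a library that reaches all the points $(0,\pm\rho e_i)$ has
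$$|\mathcal L|\ge 2k(l+1)\rho. \tag{1}$$
For $k=\lceil m/2\rceil$ this is at least $\rho m^2/2$.

Below, $\|\cdot\|$ is the Euclidean norm, $r_+:=\max(r,0)$, and $h_B(x):=\max_{u\in B}\langle u,x\rangle$. The letter $C$ denotes universal constants.

## 3. A Linear Inequality Reduction Approach

We first form one large mixed policy whose reweightings cover the anticipated changes. We then discard most of its support while preserving these reweightings.

### 3.1 Equivalent Subsystem Selection Problem

Given $a_1,\dots,a_n\in\mathbb R^d$, a set $S\subseteq\{1,\dots,n\}$ is an **$\epsilon$-hinge net** if, for every $x\in\mathbb R^d$,
$$\langle a_i,x\rangle\le0\ \text{ for all } i\in S\quad\Longrightarrow\quad\sum_{i=1}^n\langle a_i,x\rangle_+\le\epsilon\sum_{i=1}^n|\langle a_i,x\rangle|. \tag{2}$$
Let $\nu$ be a mixed policy with weights $\nu_i>0$ on policies $\pi_i$, where repetitions are allowed. A hinge net *for $\nu$* is a hinge net of the vectors $a_i:=\nu_i\,(J(\pi_i),-1)\in\mathbb R^{m+1}$.

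**Proposition 3.1.** *Let $\eta>0$ and $\epsilon=1/(2+1/\eta)$. The following are equivalent.*

1. *$S$ is an $\epsilon$-hinge net for $\nu$.*
2. *For every $x$, the numbers $X_i:=\langle J(\pi_i)-J(\nu),x\rangle$ satisfy $\sum_i\nu_i(X_i-q)_+\le\eta q$ whenever $q\ge\max_{i\in S}X_i$.*
3. *For every $t\ge1$ and every mixed policy $\mu\le t\nu$, the library $\{\pi_i:i\in S\}$ reaches*
$$J(\nu)+\frac{J(\mu)-J(\nu)}{1+\eta t}.$$

Appendix B.1 contains the proof. It remains to choose $\nu$. Let $B\subset\mathbb R^m$ be compact, convex and symmetric. For $\alpha\ge1$, an *$\alpha$-design* is a symmetric distribution, with probabilities $p_k$ on finitely many points $u_k\in B$, such that
$$\sum_kp_k\langle u_k,x\rangle^2\ge\frac{h_B(x)^2}{\alpha m}\quad\text{for all }x.$$
John's theorem (John, 1948), applied in the span of $B$, gives a 1-design. Spectral sparsification (Batson et al., 2012) turns it into a 2-design on $O(m)$ points. If $B$ is given by its vertices, a 2-design can be computed in polynomial time (Khachiyan, 1996).

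**Proposition 3.2.** *Let $(p_k,u_k)$ be an $\alpha$-design for $B$, and let $0<\rho\le1/\sqrt{2\alpha m}$. Let $\mu_k$ be mixed policies with $\|J(\mu_k)-z-u_k\|\le\zeta$, and put $\nu:=\sum_kp_k\mu_k$. If $S$ is an $\epsilon$-hinge net for $\nu$ with $\epsilon=1/(2+10\alpha\rho m)$, then every point of $z+\rho B$ is within distance $\zeta$ of $\operatorname{conv}\{J(\pi_i):i\in S\}$.*

The proof is in Appendix B.2. The reduction does not amplify the training error $\zeta$.

### 3.2 A Solution with Vanilla Importance Sampling

Let $\mathtt{Solve}(y)$ be any CRL method that, for $y\in K$, returns a mixed policy with measurement within $\zeta$ of $y$ and holds at most $m+1$ policies. The minimum norm point method with an RL oracle is one such method (Wolfe, 1976; Cai et al., 2021).

The $\ell_1$ *Lewis weights* of nonzero vectors $a_i$ are the unique positive numbers with
$$w_i^2=\max_x\frac{\langle a_i,x\rangle^2}{\sum_j\langle a_j,x\rangle^2/w_j}, \tag{3}$$
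where $x$ ranges over vectors with a nonzero denominator. They sum to the rank and can be approximated within a constant factor in polynomial time (Lewis, 1978; Cohen & Peng, 2015). Algorithm 1 samples by these weights. It remembers every vector $a_i$, but few policies.

> **Algorithm 1: Build a Library by Sampling**
>
> **Input:** target $z$, 2-design $(p_k,u_k)_{k\le n}$, rate $R$.
>
> For $k=1,\dots,n$:
> 1. Set $\mu_k\gets\mathtt{Solve}(z+u_k)$.
> 2. Store each $\pi$ in the support of $\mu_k$. Record its vector $p_k\mu_k(\pi)(J(\pi),-1)$ and give it an independent uniform label in $[0,1]$.
> 3. Compute $\tilde w_i\in[w_i,2w_i]$ for all vectors recorded so far.
> 4. Delete each stored policy whose label exceeds $R\tilde w_i$.
>
> **Return** the stored policies.

**Theorem 3.3 (Efficient Construction).** *Let $0<\rho\le1/(2\sqrt m)$, $z+B\subseteq K$ and $R=C(1+\rho m)\log^2(2nm)$. With probability at least $0.9$, Algorithm 1 returns a library that reaches $z+\rho B$ up to distance $\zeta$, and it never holds more than $O\big((m+\rho m^2)\log^2(2nm)\big)$ policies. It calls $\mathtt{Solve}$ $n$ times, and its other work is polynomial.*

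We prove this in Appendix B.3. The algorithm has to be told which changes to prepare for, because an RL oracle cannot explore all of $M(z)$ efficiently. Here the oracle maps $\lambda$ to a minimizer of $\langle\lambda,J(\pi)\rangle$ and its measurement.

**Proposition 3.4.** *Let $0<\rho<1$. Suppose an algorithm sees the task only through an RL oracle and builds its library from the oracle's answers. If it retains the fraction $\rho$ at $z$ with probability at least $1/2$ on every task, then it makes at least $e^{\rho m/2}/4$ calls in the worst case.*

The proof (Appendix B.4) uses the hidden-spike argument of Brieden et al. (2001).

## 4. A Policy Efficient Barrier Approach

Independent sampling cannot avoid all logarithms, since it needs order $m\log m$ draws just to see every vertex of a simplex. To find the exact order of policy efficiency, we select the policies jointly.

### 4.1 The Entropic Barrier

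Call a polyhedron $L\subset\mathbb R^d$ *admissible* if it contains no line and has the origin in its interior. For such $L$ define
$$F_L(\xi):=\int_Le^{\langle\xi,y\rangle}dy,\qquad\Phi(L):=\inf_\xi\log F_L(\xi).$$
Set $\Phi(L):=-\infty$ if the origin is not interior to $L$. The number $-\Phi(L)$ is the entropic barrier of $L$ at the origin (Bubeck & Eldan, 2015). Like the log-volume, $\Phi$ is monotone under inclusion. Unlike the log-volume, it tends to $-\infty$ when a facet approaches the origin. Appendix A collects its basic properties.

### 4.2 Barrier Selection and Theoretical Analysis

Suppose that $a_1,\dots,a_n$ span $\mathbb R^d$ and lie in an open halfspace bounded by a hyperplane through the origin. Define
$$Z:=\sum_i[-a_i,a_i],\qquad Z^+:=\sum_i[0,a_i],\qquad K_S:=Z+\operatorname{cone}\{a_i:i\in S\},$$
$$L_{S,s}:=\{y:y+sZ^+\subseteq K_S\}. \tag{4}$$
If $0\in L_{S,1/\epsilon}$, then $\epsilon^{-1}Z^+\subseteq K_S$, and comparing support functions gives (2). Algorithm 2 keeps the origin inside this set while paying a fixed price for each index. The universal constant $c_1$ comes from Lemma B.2.

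> **Algorithm 2: Select a Hinge Net with the Entropic Barrier**
>
> **Input:** vectors $a_1,\dots,a_n$, accuracy $\epsilon$.
> 1. Drop the zero vectors. Split the others into two classes by a hyperplane through the origin that contains none of them.
> 2. In the span of each class, find a subset $S$ maximizing $\Phi(L_{S,1/\epsilon})-\tfrac12c_1\epsilon|S|$.
>
> **Return** the union of the two subsets.

This rule uses only measurement vectors and needs no RL calls. It is a finite search, and we do not know how to perform it in polynomial time.

**Theorem 4.1 (Optimal Hinge Nets).** *For all $a_1,\dots,a_n\in\mathbb R^d$ and $\epsilon\in(0,1]$, Algorithm 2 returns an $\epsilon$-hinge net of size at most $Cd/\epsilon$. For $1/d\le\epsilon\le1/3$, some systems have no $\epsilon$-hinge net smaller than $(d-1)/(12\epsilon)$.*

Appendix B.5 gives the proof. In outline, we increase $s$ from $0$ to $1/\epsilon$ and follow the best subset. Any index that causes much erosion of $L_{S,s}$ would be worth its price. At the best subset no index is worth adding, so the objective falls by only $O(d)$ over the whole interval. On the other hand, a quarter of any large subset can be discarded at a loss of $O(d)$ in $\Phi(K_S)$. The total price of the final subset is therefore $O(d)$.

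We first apply the theorem to an arbitrary nonempty family of targets $T\subseteq K$. A finitely supported function $\psi:\Pi\to[0,\infty)$ is a *fractional library* for $T$ if every point of $T$ equals $J(\mu)$ for a mixed policy $\mu\le\psi$. Let $\operatorname{frac}(T)$ be the infimum of its mass $\sum_\pi\psi(\pi)$. This relaxation of the library size corresponds to the measure-generated sets of Huang & Slomka (2019). A single target has $\operatorname{frac}(T)=1$.

**Theorem 4.2 (Simultaneous Carathéodory Theorem).**

*(a) Let $\psi$ be a fractional library for $T$ of mass $t$, and let $z:=J(\psi/t)$. For every $\delta\in(0,1]$, some library of $O(mt/\delta)$ policies reaches $z+(T-z)/(1+\delta)$.*

*(b) Every task can be extended by one decision and $m$ measurements so that the following holds for every $T$. The family $\{0\}\times T$ has fractional size $\operatorname{frac}(T)$, and every library reaching it has at least $(m+1)\operatorname{frac}(T)$ policies.*

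Thus, up to a slight shrinking of the targets, the worst-case cost of a family is $m$ times its fractional size (Appendix B.6). We now return to margins.

**Theorem 4.3 (Memory Complexity of a Margin).** *For $0<\rho\le1/\sqrt{2m}$,*
$$\max\{2m,\ \rho m^2/2\}\ \le\ N(m,\rho)\ \le\ C(m+\rho m^2).$$
*Moreover, $N(m,\rho)\ge e^{\rho^2m/2}$ for every $\rho\in(0,1)$.*

The proof is in Appendix B.7. A library of $Cm$ policies thus retains a fraction $\Theta(1/m)$. The fraction then grows linearly with memory, up to order $m^{3/2}$ policies. Beyond that point, polynomial memory can gain at most a further factor $O(\sqrt{\log m})$.

Polarity turns Theorem 4.3 into a Helly theorem (Appendix B.8).

**Corollary 4.4 (Helly Theorem for Widths).** *Let $P\subset\mathbb R^m$ be a full-dimensional polytope given by finitely many halfspaces, and let $D\ge3\sqrt m$. Some $O(m+m^2/D)$ of the halfspaces have an intersection whose width in every direction is at most $D$ times that of $P$. This number is optimal up to a constant factor.*

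Widths determine the diameter in every norm. Hence one subfamily of $O(m^{3/2})$ halfspaces preserves all of these diameters within a factor $O(\sqrt m)$.

## 5. Conclusions

We determined the policy efficiency of CRL when the constraints may change after training. One target costs $m+1$ policies, and a fraction $\rho\le 1/\sqrt{2m}$ of all two-sided changes costs $\Theta(m+\rho m^2)$. The upper bound rests on hinge nets of size $O(d/\epsilon)$, which exist for every system of homogeneous linear inequalities. Our results are theoretical, and we report no experiments. It remains open whether optimal hinge nets can be found in polynomial time, and what the exact order of $N(m,\rho)$ is for larger $\rho$.

## References

Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

Bárány, I., Katchalski, M., and Pach, J. Quantitative Helly-type theorems. *Proc. Amer. Math. Soc.*, 86, 1982.

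Barvinok, A. Thrifty approximations of convex bodies by polytopes. *Int. Math. Res. Not.*, 2014.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41, 2012.

Borell, C. Convex measures on locally convex spaces. *Ark. Mat.*, 12, 1974.

Bourgain, J., Lindenstrauss, J., and Milman, V. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.

Brazitikos, S. Quantitative Helly-type theorem for the diameter of convex sets. *Discrete Comput. Geom.*, 57, 2017.

Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lovász, L., and Simonovits, M. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

Bubeck, S. and Eldan, R. The entropic barrier: a simple and optimal universal self-concordant barrier. In *COLT*, 2015.

Cai, T., Zhang, W., Gu, L., Zeng, X., and Gu, J. A policy efficient reduction approach to convex constrained deep reinforcement learning. arXiv:2108.12916, 2021.

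Chemingui, Y., Deshwal, A., Wei, H., Fern, A., and Doppa, J. R. Constraint-adaptive policy switching for offline safe reinforcement learning. arXiv:2412.18946, 2025.

Cohen, M. B. and Peng, R. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

Dillon, T. and Soberón, P. A mélange of diameter Helly-type theorems. *SIAM J. Discrete Math.*, 35, 2021.

Gluskin, E. D. and Litvak, A. E. A remark on vertex index of the convex bodies. In *Geometric Aspects of Functional Analysis*, 2012.

Haussler, D. and Welzl, E. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

Huang, H. and Slomka, B. A. Approximations of convex bodies by measure-generated sets. *Geom. Dedicata*, 200, 2019.

Ivanov, G. and Naszódi, M. Quantitative Steinitz theorem: a polynomial bound. *Bull. London Math. Soc.*, 56, 2024.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

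Khachiyan, L. G. Rounding of polytopes in the real number model of computation. *Math. Oper. Res.*, 21, 1996.

Lewis, D. R. Finite dimensional subspaces of $L_p$. *Studia Math.*, 63, 1978.

Milman, V. and Pajor, A. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 152, 2000.

Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M., and Schapire, R. Reinforcement learning with convex constraints. In *NeurIPS*, 2019.

Munteanu, A. and Omlor, S. Optimal bounds for $\ell_p$ sensitivity sampling via $\ell_2$ augmentation. In *ICML*, 2024.

Pach, J. and Tardos, G. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.*, 26, 2013.

Pajor, A. and Tomczak-Jaegermann, N. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.*, 97, 1986.

Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

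Reis, V. and Rothvoss, T. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

Wolfe, P. Finding the nearest point in a polytope. *Math. Program.*, 11, 1976.

# Appendix

Section A states the standard tools and establishes the basic properties of $\Phi$. Section B proves the results in the order in which they were stated.

## A. More on the Entropic Barrier

### A.1 Standard Tools

- **Marginals** (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function.
- **Moments** (Borell, 1974). If $W$ is a linear functional of a log-concave random vector, then $(\mathbb E|W|^k)^{1/k}\le Ck\,\mathbb E|W|$ for $k\ge1$. Summing the exponential series gives a universal $c_0\in(0,1)$ such that
$$\mathbb E|W|\le c_0\quad\Longrightarrow\quad\mathbb Ee^{|W|}\le17/16. \tag{5}$$
- **Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). Let $\|\cdot\|_*$ be a norm and $\mathbf g$ a standard Gaussian vector. A Euclidean ball of radius $r$ can be covered by $\exp\big(Cr^2(\mathbb E\|\mathbf g\|_*)^2/\theta^2\big)$ sets of $\|\cdot\|_*$-diameter at most $\theta$.
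- **Caps** (Ball, 1997). If $e$ is uniform on the unit sphere of $\mathbb R^m$, $\|x\|=1$ and $0<r<1$, then $\Pr(\langle e,x\rangle\ge r)\le \exp(-r^2m/2)$.

### A.2 Basic Properties

Part (b) below is a version of the symmetrization inequality of Milman & Pajor (2000).

**Lemma A.1.** *Let $L=\{y:\langle n_j,y\rangle\le\beta_j\text{ for all }j\}$ be admissible, with distinct unit vectors $n_j$. Redundant inequalities are allowed.*

*(a) $F_L$ has a unique minimizer $\xi_0$. The density $f(y):=e^{\langle\xi_0,y\rangle-\Phi(L)}\mathbf 1_L(y)$ has mean zero.*

*(b) If a convex body $E\subseteq L$ has centroid $0$, then $\Phi(L)\ge\log\operatorname{vol}E$. Conversely, $\operatorname{vol}(L\cap-L)\ge2^{-d}e^{\Phi(L)}$.*

*(c) Let $\sigma_j$ be the $(d-1)$-dimensional integral of $f$ over $L\cap\{\langle n_j,y\rangle=\beta_j\}$. Then $\Phi$ is continuously differentiable in the positive offsets $\beta_j$, and*
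$$\frac{\partial\Phi}{\partial\beta_j}=\sigma_j,\qquad\sum_j\sigma_j\beta_j=d.$$

*Proof.* (a) The function $F_L$ is finite exactly on the set $\mathcal D$ of those $\xi$ that are negative on all nonzero recession directions of $L$. This set is open, and it is nonempty because $L$ contains no line. On $\mathcal D$ the function is smooth and strictly convex. It is lower semicontinuous on $\mathbb R^d$ by Fatou's lemma, and coercive because $L$ contains a ball around $0$. So it has a unique minimizer, which lies in $\mathcal D$. The gradient vanishes there, which says that $f$ has mean zero.

(b) Jensen's inequality gives $\int_Ee^{\langle\xi,y\rangle}dy\ge\operatorname{vol}E$ for all $\xi$, which is the first claim. For the second, let $\bar Y$ be the average of two independent samples from $f$. It has mean zero and lies in $L$. Its density $g(y)=2^d\int f(y+u)f(y-u)\,du$ is log-concave, and
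$$g(0)=2^de^{-2\Phi(L)}\operatorname{vol}(L\cap-L).$$
By Jensen's inequality and the nonnegativity of relative entropy,
$$\log g(0)\ge\mathbb E\log g(\bar Y)\ge\mathbb E\log f(\bar Y)=-\Phi(L).$$

(c) The set $\mathcal D$ does not depend on the offsets. The integrand decays exponentially in $\|y\|$ on $L$, locally uniformly in $(\xi,\beta)$. Slice $L$ perpendicularly to $n_j$. The integral over a slice at positive height is continuous in all parameters, because the other bounding hyperplanes meet the slice in null sets. Hence $F_L$ and $\nabla_\xi F_L$ are continuously differentiable in $(\xi,\beta)$, and $\partial F_L/\partial\beta_j$ is the integral over the $j$-th face.

The Hessian of $F_L$ in $\xi$ is positive definite, so $\xi_0$ is continuously differentiable in $\beta$ by the implicit function theorem. The chain rule gives $\partial\Phi/\partial\beta_j=\sigma_j$. Finally, differentiate $\Phi(\lambda L)=\Phi(L)+d\log\lambda$ at $\lambda=1$. ∎

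## B. Proofs of the Main Results

### B.1 Proof of Proposition 3.1

Each of the three statements fails for empty $S$, so assume that $S$ is nonempty. Every vector of $\mathbb R^{m+1}$ can be written as $(x,\,q+\langle J(\nu),x\rangle)$. Its inner product with $a_i$ is $\nu_i(X_i-q)$. Put $H:=\sum_i\nu_i(X_i-q)_+$. Since $\sum_i\nu_iX_i=0$, we have $\sum_i\nu_i|X_i-q|=2H+q$. The inequality $H\le\epsilon(2H+q)$ is the same as $H\le\eta q$. Hence statements 1 and 2 are equivalent.

Assume statement 2, and take $q=\max_{i\in S}X_i$. For $\mu\le t\nu$,
$$\langle J(\mu)-J(\nu),x\rangle\le q+tH\le(1+\eta t)q.$$
This holds for all $x$, so statement 3 follows by separation.

Assume statement 3, and let $q\ge\max_{i\in S}X_i$. Taking $\mu=\nu$ shows $q\ge0$. Let $p$ be the $\nu$-probability of $\{i:X_i>q\}$. If $p=0$, then $H=0$. Otherwise, condition $\nu$ on this event and take $t=1/p$. Statement 3 gives $q+H/p\le(1+\eta/p)q$, which is statement 2. ∎

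### B.2 Proof of Proposition 3.2

Here $\eta=1/(10\alpha\rho m)$. Fix $x$, and let $U$ equal $\langle u_k,x\rangle$ with probability $p_k$. Put
$$Q:=\max_{i\in S}\langle J(\pi_i)-z,x\rangle,\qquad q:=Q+\zeta\|x\|.$$
The design is symmetric, so $\|J(\nu)-z\|\le\zeta$. Apply Jensen's inequality within each $\mu_k$, and then statement 2 of Proposition 3.1:
$$\mathbb E(U-q)_+\le\sum_i\nu_i\big(\langle J(\pi_i)-z,x\rangle-Q\big)_+\le\eta\big(Q-\langle J(\nu)-z,x\rangle\big)\le\eta q. \tag{6}$$

We claim that $q\ge\rho h_B(x)$. Inequality (6) gives $q\ge0$, so by homogeneity we may assume $h_B(x)=1$. Then $|U|\le1$, and by symmetry
$$\mathbb E(U-\rho)_+=\tfrac12\mathbb E(|U|-\rho)_+\ge\frac{\mathbb EU^2-\rho^2}{2(1+\rho)}\ge\frac1{8\alpha m}>\eta\rho.$$
If $q\le\rho$, this contradicts (6). The claim therefore holds for all $x$, and the proposition follows by comparing support functions. ∎

### B.3 Proof of Theorem 3.3

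We first analyze sampling from a fixed system. The covering estimate in the proof goes back to Bourgain et al. (1989).

**Lemma B.1.** *Let $a_1,\dots,a_n\in\mathbb R^d$ be nonzero, with Lewis weights $w_i$, and let $\epsilon\in(0,1]$. Keep each index independently with probability $\min(1,Rw_i)$, where $R\ge C\epsilon^{-1}\log(2n)\log(8d/\epsilon)$. The result is an $\epsilon$-hinge net with probability at least $0.95$.*

*Proof.* We may assume that the vectors span $\mathbb R^d$. By (3), after a linear change of coordinates we have $a_i=w_iv_i$ with $\|v_i\|=1$ and $\sum_iw_iv_iv_i^\top=I$. Define
$$\mathcal X:=\Big\{x:\sum_iw_i|\langle v_i,x\rangle|\le1\Big\},\qquad\|x\|_*:=\max_i|\langle v_i,x\rangle|.$$
Then $\|x\|^2\le\|x\|_*\sum_iw_i|\langle v_i,x\rangle|$. This has two consequences. First, $\|x\|_*\le\|x\|\le1$ on $\mathcal X$. Second, a subset of $\mathcal X$ of $*$-diameter at most $2\theta$ has Euclidean diameter at most $2\sqrt\theta$.

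Since $\mathbb E\|\mathbf g\|_*\le\sqrt{2\log(2n)}$, the dual Sudakov inequality splits such a subset into $(2n)^{C/\theta}$ parts of $*$-diameter at most $\theta$. Iterate from diameter $2$ and sum the geometric series in the exponent. For every $\theta\in\{1,\frac12,\frac14,\dots\}$, this partitions $\mathcal X$ into at most $(2n)^{C'/\theta}$ cells of $*$-diameter at most $\theta/2$, with $C'$ universal.

Call $x\in\mathcal X$ *bad* if $\sum_iw_i\langle v_i,x\rangle_+>\epsilon$. The terms with $\langle v_i,x\rangle<\epsilon/(2d)$ contribute at most $\epsilon/2$. The other terms fall into at most $\Lambda:=\log_2(8d/\epsilon)$ dyadic ranges $[\theta,2\theta)$. So for one of these values of $\theta$,
$$\sum_{i:\langle v_i,x\rangle\ge\theta}w_i\ge\frac{\epsilon}{4\theta\Lambda}. \tag{7}$$

For each $\theta$, fix one point satisfying (7) in every cell that has one. The sample misses the index set in (7) for this point with probability at most $\exp(-R\epsilon/(4\theta\Lambda))$. By the choice of $R$, this is at most $(2n)^{-(C'+6)/\theta}$. A union bound over all cells and scales gives failure probability at most $\sum_\theta2^{-6/\theta}<0.05$.

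Outside this event, every bad $x$ has a sampled index with $\langle v_i,x\rangle\ge\theta/2>0$. By homogeneity, this is (2). ∎

*Proof of Theorem 3.3.* Condition on the outputs of $\mathtt{Solve}$, which are independent of the labels. At most $n(m+1)$ vectors are recorded.

Appending vectors cannot increase the Lewis weights of the old ones (Cohen & Peng, 2015). Indeed, let $r$ be the largest ratio of new to old weight among the old vectors. The new denominator in (3) is at least $1/r$ times the old one, so $r^2\le r$.

Hence a policy whose label is at most $R$ times its final Lewis weight is never deleted. By Lemma B.1, with probability at least $0.95$ these policies form a hinge net with $\epsilon=1/(2+20\rho m)$. Proposition 3.2 then gives the claim about $z+\rho B$.

After each iteration, every stored policy has label at most $2R$ times its current Lewis weight. The number of such labels is a sum of independent indicators with mean at most $2R(m+1)$. By Chernoff's bound, it exceeds $4R(m+1)$ in some iteration with probability at most $ne^{-2R/3}\le0.05$. Within an iteration, at most $m+1$ further policies are held. ∎

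### B.4 Proof of Proposition 3.4

Let $r=\sqrt\rho$ and $z=0$. Let $J(\Pi)$ consist of the sphere of radius $r$ and two points $\pm e$, where $e$ is a uniformly random unit vector. Then $e\in M(0)$. We answer a zero query as we would answer a fixed unit query, so we may assume that all queries $\lambda$ are unit vectors. The oracle returns the measurement $-r\lambda$ whenever $|\langle\lambda,e\rangle|<r$.

Run the algorithm for its $k$ calls against an oracle that always returns $-r\lambda$. These queries are independent of $e$. By the cap bound, all of them satisfy $|\langle\lambda,e\rangle|<r$ with probability at least $1-2k\exp(-\rho m/2)$. In that event the true run is identical. Every answer then has inner product less than $r^2=\rho$ with $e$, so the library misses $\rho e$. Success with probability $1/2$ therefore requires $2k\exp(-\rho m/2)\ge1/2$. ∎

### B.5 Proof of Theorem 4.1

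We prove two lemmas and then combine them. The first bounds the gain from adding a ray. The difficulty is that the minimizing $\xi$ moves when the ray is added, which could cancel the gain.

**Lemma B.2 (Gain from a Ray).** *There is a universal $c_1\in(0,1)$ with the following property. Let $a\ne0$, and suppose that $L$ and $L^a:=L+\mathbb R_{\ge0}a$ are admissible. In the notation of Lemma A.1, put*
$$\ell:=\sum_j\sigma_j\langle n_j,a\rangle_+,\qquad b:=\sum_j\sigma_j|\langle n_j,a\rangle|.$$
*Then $\Phi(L^a)-\Phi(L)\ge c_1\ell/b$.*

*Proof.* We have $b>0$ because $L$ contains no line. The claim is trivial if $\ell=0$, so assume $\ell>0$. Then $a$ is not a recession direction of $L$. Neither is $-a$, since $L^a$ contains no line. Hence lines parallel to $a$ meet $L$ in bounded segments.

Rescale Lebesgue measure so that $F_L(\xi_0)=1$. Then $F_L\ge1$ everywhere, and we must bound $\inf_\xi F_{L^a}(\xi)$ from below. Write $y=\omega+ra$ with $\omega\in a^\perp$, and normalize $d\omega$ so that $dy=d\omega\,dr$. Let $y^-(\omega)$ and $y^+(\omega)$ be the lower and upper ends of the segment of $L$ above $\omega$. For $\xi$ with $F_L(\xi)<\infty$, define
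$$f_\xi(y):=\frac{e^{\langle\xi,y\rangle}\mathbf 1_L(y)}{F_L(\xi)},\qquad I^\pm(\xi):=\int e^{\langle\xi,y^\pm(\omega)\rangle}d\omega,\qquad\tau(\xi):=\int\max_rf_\xi(\omega+ra)\,d\omega,$$
where $\omega$ ranges over the projection of $L$. The maximum is attained at the same end of every segment, so $\tau=\max(I^+,I^-)/F_L$. Projecting the facets along $a$ shows that $I^+(\xi_0)=\ell$ and $I^-(\xi_0)=b-\ell$. Hence $\tau_0:=\tau(\xi_0)$ satisfies $\ell\le\tau_0\le b$.

*Step 1: the gain at a fixed $\xi$.* We claim that
$$F_{L^a}(\xi)\ge F_L(\xi)+\frac{I^+(\xi)}{\tau(\xi)}. \tag{8}$$
If $\langle\xi,a\rangle\ge0$, the left side is infinite. Otherwise the added rays contribute exactly $I^+(\xi)/|\langle\xi,a\rangle|$. Integrating along the segments gives $|\langle\xi,a\rangle|F_L=I^--I^+\le\tau F_L$, and (8) follows.

*Step 2: stability of $\tau$.* For $\theta\ge0$, consider the overlap
$$o_\xi(\theta):=\int\min\{f_\xi(y),f_\xi(y+\theta a)\}\,dy.$$
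Let $\lambda(\omega,u)$ be the length of the interval $\{r:f_\xi(\omega+ra)>u\}$. By the layer-cake formula,
$$o_\xi(\theta)=\int\!\!\int_0^\infty(\lambda(\omega,u)-\theta)_+\,du\,d\omega.$$
The set $\{\lambda>0\}$ has measure $\tau(\xi)$. Therefore $(1-o_\xi(\theta))/\theta$ increases to $\tau(\xi)$ as $\theta\downarrow0$. Moreover, $o_\xi$ is log-concave by Prékopa's theorem. Together these facts give
$$1-\theta\tau(\xi)\le o_\xi(\theta)\le e^{-\theta\tau(\xi)}. \tag{9}$$

Let $Y$ have density $f_{\xi_0}$, and put $W_\xi:=\langle\xi-\xi_0,Y\rangle$. Then $\mathbb EW_\xi=0$ and $F_L(\xi)=\mathbb Ee^{W_\xi}$. Call $\xi$ *close* if $\mathbb E|W_\xi|\le c_0$. For close $\xi$, (5) gives $F_L(\xi)\le17/16$ and
$$\int|f_\xi-f_{\xi_0}|\le\mathbb E|e^{W_\xi}-1|+F_L(\xi)-1\le\tfrac18.$$
Thus $|o_\xi-o_{\xi_0}|\le1/4$. At $\theta=1/(4\tau_0)$, (9) gives $o_{\xi_0}(\theta)\ge3/4$, and hence $e^{-\theta\tau(\xi)}\ge o_\xi(\theta)\ge1/2$. Every close $\xi$ therefore satisfies
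$$\tau(\xi)\le3\tau_0,\qquad I^+(\xi)\le\tau(\xi)F_L(\xi)\le4\tau_0. \tag{10}$$

*Step 3: minimizing over $\xi$.* Put $\delta:=\sqrt{\ell/\tau_0}\in(0,1]$ and take any $\xi\in\mathbb R^d$.

Suppose first that $\mathbb E|W_\xi|>c_0\delta$. We have $e^w\ge1+w+w_+^2/2$ and $\mathbb E(W_\xi)_+=\mathbb E|W_\xi|/2$, so
$$F_{L^a}(\xi)\ge F_L(\xi)\ge1+c_0^2\delta^2/8.$$

Suppose now that $\mathbb E|W_\xi|\le c_0\delta$. Then both $\xi$ and $\xi':=\xi_0-(\xi-\xi_0)/\delta$ are close, and $\xi_0=(\xi+\delta\xi')/(1+\delta)$. Hölder's inequality and (10) give
$$\ell^{1+\delta}=I^+(\xi_0)^{1+\delta}\le I^+(\xi)\,I^+(\xi')^\delta\le I^+(\xi)(4\tau_0)^\delta.$$
Consequently $I^+(\xi)\ge\ell(\delta/2)^{2\delta}\ge\ell e^{-4/e}\ge\ell/5$. By (8) and (10),
$$F_{L^a}(\xi)\ge1+\delta^2/15.$$

In both cases $\log F_{L^a}(\xi)\ge c_1\delta^2\ge c_1\ell/b$, with $c_1:=\frac12\min\{c_0^2/8,\,1/15\}$. ∎

For the next lemma, the vectors span $\mathbb R^d$ and lie in an open halfspace, as in Section 4.2. Then every $K_S$ is admissible.

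**Lemma B.3 (Thinning).** *If $|S|\ge4d$, then some $S'\subseteq S$ satisfies $|S'|\le\frac34|S|$ and $\Phi(K_{S'})\ge\Phi(K_S)-d\log16$.*

*Proof.* Put $N:=|S|$ and $V:=K_S\cap-K_S$, which is a symmetric convex body. By Carathéodory's theorem for cones, each point of $K_S$ lies in $K_T$ for some $T\subseteq S$ with $|T|\le d$.

A uniformly random subset $S_1\subseteq S$ of size $\lfloor N/2\rfloor$ contains a given such $T$ with probability at least $((N/2-d)/N)^d\ge4^{-d}$. Integrating over $V$, we find a choice of $S_1$ for which $E:=K_{S_1}\cap V$ has volume at least $4^{-d}\operatorname{vol}V$.

Let $\bar y$ be the centroid of $E$. Since $-\bar y\in V$, we have $-\bar y\in K_T$ for some $T\subseteq S$ with $|T|\le d$. Set $S':=S_1\cup T$, so that $|S'|\le3N/4$. By convexity, $K_{S'}$ contains $(E-\bar y)/2$, whose centroid is $0$. The two inequalities of Lemma A.1(b) now give
$$e^{\Phi(K_{S'})}\ge2^{-d}\operatorname{vol}E\ge8^{-d}\operatorname{vol}V\ge16^{-d}e^{\Phi(K_S)}.\qquad∎$$

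*Proof of Theorem 4.1.* The union of hinge nets for the two classes is a hinge net for the whole system, by adding the inequalities (2). It thus suffices to treat one class in its own span, whose dimension we again call $d$. Put $\kappa:=c_1\epsilon/2$ and
$$\varphi_S(s):=\Phi(L_{S,s}),\qquad G(s):=\max_S\{\varphi_S(s)-\kappa|S|\}.$$
The value $G(0)$ is finite, since $L_{S,0}=K_S$.

*Step 1: continuity.* Let $n_j$ be the outer unit facet normals of $K_S$. Each is nonpositive on the cone generated by $S$, so $h_{K_S}(n_j)=h_Z(n_j)$. Hence
$$L_{S,s}=\{y:\langle n_j,y\rangle\le h_Z(n_j)-s\,h_{Z^+}(n_j)\text{ for all }j\}, \tag{11}$$
where $h_Z(x)=\sum_i|\langle a_i,x\rangle|$ and $h_{Z^+}(x)=\sum_i\langle a_i,x\rangle_+$.

By Lemma A.1(c), $\varphi_S$ is continuously differentiable while all offsets in (11) are positive. When an offset tends to zero, $L_{S,s}\cap-L_{S,s}$ lies in a slab of vanishing width and in the bounded set $K_S\cap-K_S$. Then $\varphi_S\to-\infty$ by Lemma A.1(b). Hence $G$ is continuous as a function into $[-\infty,\infty)$.

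*Step 2: the best subset erodes slowly.* Let $s\le1/\epsilon$ with $G(s)$ finite, and let $S$ attain the maximum. Let $\ell_i$ and $b_i$ be the quantities of Lemma B.2 for $L=L_{S,s}$ and $a=a_i$. Definition (4) gives $L_{S,s}+\mathbb R_{\ge0}a_i\subseteq L_{S\cup\{i\},s}$. By Lemma B.2 and the maximality of $S$,
$$c_1\ell_i/b_i\le\varphi_{S\cup\{i\}}(s)-\varphi_S(s)\le\kappa.$$
So $\ell_i\le\epsilon b_i/2$ for every $i$. Applying Lemma A.1(c) to (11) gives
$$\varphi_S'(s)=-\sum_i\ell_i,\qquad d=\sum_ib_i-s\sum_i\ell_i\ge\tfrac12\sum_ib_i.$$
It follows that $\varphi_S'(s)\ge-\epsilon d$.

*Step 3: the origin survives.* Consider the set of $s\in[0,1/\epsilon]$ with $G(s)\ge G(0)-2\epsilon ds$. It is closed and contains $0$. If its largest element were less than $1/\epsilon$, Step 2 would show that slightly larger values also belong to it. Therefore
$$G(1/\epsilon)\ge G(0)-2d. \tag{12}$$
Let $S$ attain $G(1/\epsilon)$. Since this value is finite, $0\in L_{S,1/\epsilon}$, that is, $\epsilon^{-1}Z^+\subseteq K_S$. If $\langle a_i,x\rangle\le0$ for all $i\in S$, then $\epsilon^{-1}h_{Z^+}(x)\le h_{K_S}(x)=h_Z(x)$. Thus $S$ is an $\epsilon$-hinge net.

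*Step 4: the size.* Suppose $|S|\ge4d$, and take $S'$ from Lemma B.3. By monotonicity of $\Phi$ and (12),
$$
\begin{aligned}
\Phi(K_S)-\kappa|S|&\ge G(1/\epsilon)\ge\Phi(K_{S'})-\kappa|S'|-2d\\
&\ge\Phi(K_S)-\tfrac34\kappa|S|-(2+\log16)d.
\end{aligned}
$$
Hence $|S|\le20d/\kappa=40d/(c_1\epsilon)$. This proves the upper bound.

*Step 5: optimality.* Let $m=d-1$, and let $\nu$ be uniform on the policies of Example 1 with $k=\lceil m/2\rceil$. Then $J(\nu)=0$, and each $(0,\pm e_i)$ equals $J(\mu)$ for some $\mu\le2k\nu$. Put $1/\eta=1/\epsilon-2$. For $1/d\le\epsilon\le1/3$, we have $2k\eta\ge1$ and $1/\eta\ge1/(3\epsilon)$. By Proposition 3.1 and (1), every $\epsilon$-hinge net for $\nu$ has size at least
$$\frac{2k(l+1)}{1+2k\eta}\ge\frac{l+1}{2\eta}\ge\frac{d-1}{12\epsilon}.\qquad∎$$

### B.6 Proof of Theorem 4.2

(a) Take $\nu=\psi/t$ and $\eta=\delta/t$, noting that $t\ge1$. Theorem 4.1 gives a hinge net for $\nu$ of size at most $C(m+1)(2+t/\delta)$. Each point of $T$ equals $J(\mu)$ for some $\mu\le t\nu$, so statement 3 of Proposition 3.1 applies.

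(b) Before the original task, let the agent choose one of the vertices $v_0,\dots,v_m$ of a simplex in $\mathbb R^m$ with barycenter $0$. Record the choice in $m$ new coordinates, and scale the old measurements by $1/\gamma$. The candidate policies are the pairs $(j,\pi)$, with measurements $(v_j,J(\pi))$.

A fractional library for $T$, multiplied by the uniform distribution on $j$, is a fractional library for $\{0\}\times T$. Conversely, summing over $j$ turns one for $\{0\}\times T$ into one for $T$. The two fractional sizes are therefore equal.

Suppose that $\mathcal L$ reaches $\{0\}\times T$. A mixture whose new coordinates vanish gives total weight $1/(m+1)$ to each $j$, and so at most this weight to each pair. Its marginal on $\Pi$ is thus dominated by
$$\psi(\pi):=\frac{|\{j:(j,\pi)\in\mathcal L\}|}{m+1}.$$
Hence $\operatorname{frac}(T)\le|\mathcal L|/(m+1)$. ∎

### B.7 Proof of Theorem 4.3

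Take a 1-design $(p_k,u_k)$ for $B=M(z)$. Each $z+u_k$ lies in $K$, so it equals $J(\mu_k)$ for a mixed policy $\mu_k$. Apply Theorem 4.1 to $\nu=\sum_kp_k\mu_k$ with $\epsilon=1/(2+10\rho m)$. This gives a hinge net of size at most $C(m+1)(2+10\rho m)$. By Proposition 3.2 with $\zeta=0$, the corresponding library reaches $z+\rho M(z)$.

For the lower bounds, let $z=0$. Example 1 gives $\rho m^2/2$. If $J(\Pi)=\{\pm e_1,\dots,\pm e_m\}$, then all $2m$ policies are needed for any $\rho>0$. Finally, let $J(\Pi)$ be the unit sphere, so that $M(0)$ is the unit ball. If $\mathcal L$ retains the fraction $\rho$, then the caps $\{x:\langle J(\pi),x\rangle\ge\rho\}$ with $\pi\in\mathcal L$ cover the sphere. The cap bound gives $|\mathcal L|\ge e^{\rho^2m/2}$. ∎

### B.8 Proof of Corollary 4.4

Place the origin in the interior of $P$, and write the halfspaces as $\langle v_i,x\rangle\le1$. Then $K:=\operatorname{conv}\{v_i\}$ is the polar body $P^\circ$. Apply Theorem 4.3 with $z=0$ and $\rho=2/D\le1/\sqrt{2m}$. By polarity, the intersection $P'$ of the selected halfspaces satisfies
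$$P'\subseteq\rho^{-1}(K\cap-K)^\circ=\rho^{-1}\operatorname{conv}(P\cup-P).$$
For a unit vector $u$, the width of $P'$ is therefore at most
$$D\max\{h_P(u),h_P(-u)\}\le D\big(h_P(u)+h_P(-u)\big).$$

For optimality, let $P$ be the polar of the achievable set in Example 1 with $k=\lceil m/2\rceil$. It has width $2$ along each $(0,e_i)$. A subfamily with the required property has a bounded intersection $P'$. It therefore has at least $m+1$ members, and the convex hull of its vectors $v_i$ equals $(P')^\circ$. Since $0\in P'$, the width bound gives $h_{P'}((0,\pm e_i))\le2D$. This convex hull thus contains all the points $(0,\pm e_i)/(2D)$. By (1), the subfamily has at least $m^2/(4D)$ members. ∎
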